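# How Far Can Ignorability Be Weakened? Sharp Thresholds for Multiple Causes with Monotone Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ignorability asks that all $m$ causes be jointly independent of the potential outcomes. Wang and Blei proposed to ask this of one cause at a time. That is known to be too little, and we ask how much is enough. We require independence for every set of $k$ causes, assume a correct factor model for finite-valued causes, and take outcomes to be monotone and in $[0,1]$.

Suppose each possible level of each cause has conditional probability at least $\eta$, and any $k$ causes are independent of the whole potential outcome function. We show that the deconfounder's bias for the effect of a cause tends to zero when $k\ge(1-\eta)m-o(m^{3/4})$. When $1/\eta$ is a prime power, no method can do substantially better: if $k\le(1-\eta)m-\omega(m^{3/4}\sqrt{\log m})$, the same observed distribution can come from an effect of $0$ and from an effect of $1-o(1)$. For fair binary causes the threshold is thus half of the causes. If independence is instead assumed for each potential outcome separately, as Wang and Blei assume it, the threshold for fair binary causes with commonly monotone outcomes moves to $m-m^{3/4+o(1)}$. In both settings we find the worst-case width of the identified set, for every $k<m$, up to a factor of order $\log m$.

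## 1 Introduction

A hotel chain wants to know what its amenities are worth. For each hotel it records the fraction of rooms that are filled, and which of $m$ amenities are on offer: a pool, a sauna, free breakfast, and so on. How much would occupancy change if every hotel had a pool?

The chain's analyst knows that amenities are not assigned at random, so he turns to the deconfounder of Wang and Blei (2019). He finds a variable $Z$ that makes the amenities conditionally independent, and he adjusts for it. In place of ignorability he assumes *single ignorability*: each amenity, taken alone, is independent of the potential outcomes.

This does not protect him. Ogburn et al. (2020) point out that two independent causes can each be independent of a potential outcome while the pair determines it. So the analyst offers to assume more. He will assume that every pair of amenities is unconfounded, or every ten, or every $k$. We call this assumption *$k$-ignorability*. How large must $k$ be?

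If outcomes are arbitrary, even $k=m-1$ fails. But the example that shows this is a parity function, in which adding a sauna reverses the effect of a pool. The analyst is willing to rule that out. He believes that outcomes are *monotone*: an amenity may help some hotels and hurt others, but at a given hotel the other amenities do not reverse its effect.

With monotone outcomes, the question has a sharp answer. The answer depends on a distinction that matters little in the classical theory. The causes may be independent of the entire potential outcome function (the strong form), or of each of its values separately (the weak form).

| Form | Outcomes in $[0,1]$ | Causes, independent given $Z$ | Threshold for $k$ |
|---|---|---|---|
| Either | unrestricted | fair coins | $m$ |
| Weak | monotone, in a common direction | fair coins | $m-m^{3/4+o(1)}$ |
| Strong | monotone | fair coins | $m/2-m^{3/4+o(1)}$ |
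| Strong | monotone | finite-valued, overlap $\eta=1/q$, $q$ a prime power | $(1-\eta)m-m^{3/4+o(1)}$ |

**Table 1.** Above the threshold, the deconfounder's bias for the effect of one cause tends to zero. Below it, there are models in which no method can distinguish an effect of $0$ from an effect near $1$. The first row is the known parity example. The other rows are proved here.

The last row is an exchange rate between two assumptions of the deconfounder. Overlap $\eta$ lets the analyst leave a fraction $\eta$ of the causes out of each independence statement, and no larger fraction. Our counterexamples have a correct factor model, a consistent substitute confounder, and full overlap. They therefore limit every improvement of the deconfounder that works from these assumptions.

**Related work.** The results draw on two literatures.

*The deconfounder and its limits.* D'Amour (2019) shows that a factor model of the causes does not in general identify causal effects. The closest work is Ogburn et al. (2020), whose counterexamples to single ignorability rest on the gap between pairwise and joint independence. Wang and Blei (2020) respond with stronger assumptions on the confounder. Grimmer et al. (2023) compare the deconfounder with ordinary regression, and Adams and Hansen (2024) bound the error of adjusting for a recovered latent class. Miao et al. (2023) and Saha et al. (2026) obtain identification from null treatments, auxiliary variables, or mixture structure. We place no model on the confounder. To our knowledge, the range between single and joint ignorability has not been quantified before. Monotone response as an identifying assumption goes back to Manski (1997).

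*Bounded independence.* Benjamini et al. (2012) ask how much $k$-wise independence is needed to fix the mean of a given Boolean function. They show that a majority of majorities needs $k$ of order $\sqrt m$. For halfspaces, a $k$ that does not grow with $m$ suffices (Diakonikolas et al., 2010). Dachman-Soled et al. (2015) construct monotone functions that are close to having no Fourier weight below degree about $\sqrt m/\log m$. Our problem requires the threshold for the class of *all* monotone functions. We know of no earlier determination of it.

*Codes and orthogonal arrays.* The point $(1-1/q)m$ appears in the bounds of Friedman (1992) and Bierbrauer (1995) on orthogonal arrays. Bhangale and Potukuchi (2017) bound the entropy of $k$-wise independent bits, following the proof of the linear programming bound by Navon and Samorodnitsky (2009). Our Lemma 1 belongs to this line, and it adapts the use of operator powers by Linial and Loyfer (2023). Combining bounded independence with noise is a theme of Haramaty et al. (2018). A monotone function can be very sensitive to two-sided noise, so our proof must smooth with upward moves only. The counterexamples use the Gilbert–Varshamov argument, the polynomials of Buhrman et al. (1999), and the standard device of working in a band of middle layers.

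**This paper.** Section 2 defines the assumptions and answers some questions about them. Section 3 states the results and sketches their proofs. Section 4 lists what remains open. The appendix contains the full proofs.

## 2 Multiple causal inference under $k$-ignorability

### 2.1 The setting

There are $m\ge2$ causes, and cause $j$ takes values in a finite set $\mathcal A_j$. An individual has assigned causes $A=(A_1,\dots,A_m)$ and a potential outcome function $Y(\cdot):\prod_j\mathcal A_j\to[0,1]$. The observed outcome is $Y=Y(A)$.

The analyst also has a variable $Z$, which collects any observed covariates and any substitute confounder computed from the causes. A *model* is a joint law of $(Z,A,Y(\cdot))$. Two models are *observationally equivalent* if they give the same law to $(Z,A,Y)$. Throughout, we grant that the factor model is exactly right:

$$P(A=a\mid Z)=\prod_{j=1}^m\pi_j(a_j\mid Z).\tag{1}$$

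Let $T\subseteq\{1,\dots,m\}$. Call a setting $a_T$ *admissible* if $P(A_T=a_T\mid Z)>0$ almost surely. For admissible $a_T$, define

$$\mu(a_T)=\mathbb E[Y(a_T,A_{-T})],\qquad \mu^{\rm dcf}(a_T)=\mathbb E\big[\mathbb E[Y\mid Z,A_T=a_T]\big].$$

The first quantity is the mean outcome when we set the causes in $T$ and leave the others alone. The second is what the deconfounder reports from unlimited data. Theorem 7 of Wang and Blei (2019) asserts that their contrasts agree under single ignorability.

### 2.2 The assumptions

**Definition 1** ($k$-ignorability). Let $1\le k\le m$. A model is *strongly $k$-ignorable* if

$$A_S\perp\!\!\!\perp Y(\cdot)\mid Z\qquad\text{for all }|S|\le k.$$

It is *weakly $k$-ignorable* if $A_S\perp\!\!\!\perp Y(a)\mid Z$ for all $|S|\le k$ and all $a$.

The strong form implies the weak form, and $k=m$ gives the two classical notions. When $Z$ is constant, as in all our counterexamples, weak $1$-ignorability is exactly single ignorability.

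**Definition 2** (Overlap). Let $0<\eta\le1/2$. A model has *overlap $\eta$* if, almost surely, every $\pi_j(a_j\mid Z)$ is either zero or at least $\eta$.

We allow zeros because a substitute confounder that is computed from the causes may exclude some of their levels.

**Definition 3** (Monotone outcomes). A function on $\prod_j\mathcal A_j$ is *monotone* if it is nondecreasing in every coordinate for some total orders on $\mathcal A_1,\dots,\mathcal A_m$. A model is *monotone* if $Y(\cdot)$ is almost surely monotone. The orders may be unknown and may vary among individuals. If one choice of orders serves everyone, the model is *commonly monotone*.

### 2.3 Questions a reader may ask

**Why restrict the outcomes?** Let $A$ be uniform on $\{0,1\}^m$, and let $U=A_1\oplus\dots\oplus A_m$. Compare $Y(a)=a_1$ with $Y(a)=U\oplus a_2\oplus\dots\oplus a_m$. Both models are strongly $(m-1)$-ignorable, and in both we observe $Y=A_1$. The effect of the first cause is one in the first model and zero in the second. This is the parity example of Ogburn et al. (2020), written for $m$ causes.

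**Which outcomes are monotone?** Any outcome of the form $G(\sum_jg_j(a_j))$ with $G$ nondecreasing is monotone, even if $G$ and the $g_j$ vary among individuals. Monotonicity also permits interactions of every order, as long as they do not reverse the sign of an effect.

**Could a better model check detect the counterexamples?** No. Each one is observationally equivalent to a commonly monotone model with no confounding at all.

**Why do the weak and strong forms differ?** Under the strong form we may condition on the function $Y(\cdot)$. The causes then have a single conditional law, which has the right $k$-dimensional marginals and is nonnegative. Its nonnegativity produces the threshold $(1-\eta)m$. The weak form gives a separate constraint for each $a$, and a confounder can satisfy these constraints one at a time.

## 3 Theory

We first prove a result about probability distributions. We then apply it to the strong form, show that it is sharp, and treat the weak form. The constants $c,C>0$ depend only on $\eta$ and may change from line to line. All bounds are expressed through

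$$\delta_m(w)=\frac{\log m}{\sqrt m}+\frac{w^2}{m^{3/2}}.$$

### 3.1 Matching marginals and monotone functions

In this subsection $\pi=\bigotimes_j\pi_j$ is a product law with $|\mathcal A_j|\ge2$ and $\pi_j(a)\ge\eta$ for all $j$ and $a$. Inner products and norms are those of $L^2(\pi)$, and $\pi(f)$ is the mean of $f$. Let $\nu$ be a law whose marginals on all sets of at most $k$ coordinates agree with those of $\pi$. Put

$$\rho=\frac{d\nu}{d\pi},\qquad w=\big((1-\eta)m-k\big)_+ .$$

Let $E_j$ be the operator that averages coordinate $j$ under $\pi_j$, and set

$$B=\sum_{j=1}^m(E_j-\eta I).$$

Overlap makes every matrix entry of $B$ nonnegative. Matching marginals put $\rho-1$ in eigenspaces of $B$ with eigenvalue at most $w$. Together these facts force $\rho$ to be spread out.

**Lemma 1** (Matching marginals $\Rightarrow$ a spread-out density). *Let $k\ge1$ and $r=\lceil32(w+1)^2/(\eta m)\rceil$, and suppose $r\le m$. Then $\|B^r\rho\|^2\le(2m)^{2r+1}$.*

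Next fix a top level $\top_j\in\mathcal A_j$ for each $j$. Given $x$, form $x^+$ by setting each coordinate to its top level independently with probability $\varepsilon\in(0,1)$. Write $(Rf)(x)=\mathbb Ef(x^+)$.

**Lemma 2** (Upward noise). *Let $f$ take values in $[0,1]$.*

1. *$\pi(Rf)\le\pi(f)+\varepsilon\sqrt{m/(2\eta)}$.*
2. *If $g$ is orthogonal to every function of at most $\ell$ coordinates, then $|\langle g,Rf\rangle|\le e^{-\varepsilon\ell/2}\|g\|$.*

**Proposition 3** (Marginals nearly determine monotone means). *For every $0\le k\le m$ and every monotone $f$ with values in $[0,1]$,*

$$|\nu(f)-\pi(f)|\le C\,\delta_m(w).$$

*Proof sketch.* Draw $x$ from $\nu$ and raise $r$ of its coordinates to the top. This operation is dominated entrywise by a multiple of $B^r$, so Lemma 1 bounds the norm of the resulting density. Then apply upward noise with $\varepsilon$ of order $(r+\log m)/m$. By Lemma 2, the result is close to $\pi$. Neither step decreases $f$, which bounds $\nu(f)$ from above. The full proof is in Appendix C. ∎

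### 3.2 The threshold for strong $k$-ignorability

**Theorem 4** (Above the threshold, the deconfounder is nearly unbiased). *Assume (1), overlap $\eta$, monotone outcomes, and strong $k$-ignorability. Let $w=((1-\eta)m-k)_+$. For every admissible $a_T$,*

$$|\mu^{\rm dcf}(a_T)-\mu(a_T)|\le C\,\delta_m(w+|T|).$$

*Proof sketch.* Condition on $Z$, $Y(\cdot)$, and $A_T$. The remaining causes match the factor model on every $k-|T|$ coordinates, so Proposition 3 applies. The full proof is in Appendix D. ∎

Theorem 4 recovers an approximate form of Wang and Blei's Theorem 7 without joint ignorability. The bias tends to zero whenever $w$ and $|T|$ are $o(m^{3/4})$. The confounder may have any dimension and any distribution.

We now show that the threshold cannot be lowered.

**Theorem 5** (Below the threshold, no method succeeds). *Let $q$ be a prime power, $\eta=1/q$, $1\le k\le m-1$, and $w=((1-\eta)m-k)_+$. There are two observationally equivalent, commonly monotone models with binary outcomes, constant $Z$, and $A$ uniform on $\{0,\dots,q-1\}^m$, with the following properties.*

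1. *The first is strongly $k$-ignorable, and $Y(a)$ does not depend on $a_1$ for any individual.*
2. *The second is strongly $m$-ignorable, and the effect $\tau=\mu(q-1)-\mu(0)$ of the first cause satisfies*
$$\tau\ge c\min\{1,\ \delta_m(w)/\log m\}.$$

*Moreover, for fixed $q$, we have $\tau\to1$ if $w/(m^{3/4}\sqrt{\log m})\to\infty$.*

*Proof sketch.* The confounder is the syndrome of $A$ under a linear code. A large dual distance makes it independent of any $k$ causes. A large minimum distance ensures that, within a band of typical assignments, no two assignments with the same syndrome are comparable. Monotonicity then says nothing about their outcomes, and we choose those outcomes to imitate an effect of the first cause. The full proof is in Appendix E. ∎

The two models have the same observed law. So, at every sample size, every estimator has mean absolute error at least $\tau/2$ in one of them. Binary causes correspond to $q=2$, with threshold $m/2$ to first order. Three-level causes with $\eta=1/3$ have threshold $2m/3$.

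### 3.3 The threshold for weak $k$-ignorability

For fair binary causes, the weak form obeys the same bounds, with $w$ measured from $m$ in place of $m/2$.

**Theorem 6** (The weak form needs almost all of the causes). *Let $1\le k\le m-1$ and $w=m-k$. Consider commonly monotone, weakly $k$-ignorable models in which $A$ is uniform on $\{0,1\}^m$ given $Z$.*

1. *Every such model satisfies $|\mu^{\rm dcf}(a_T)-\mu(a_T)|\le C\,\delta_m(w+|T|)$ for all $a_T$.*
2. *Two such models, with binary outcomes and constant $Z$, are observationally equivalent and differ as follows. In the first, $Y(a)$ never depends on $a_1$. The second is strongly $m$-ignorable, and the first cause has effect $\tau\ge c\min\{1,\delta_m(w)/\log m\}$. Moreover, $\tau\to1$ if $w/(m^{3/4}\sqrt{\log m})\to\infty$.*

*Proof sketch.* Weak $k$-ignorability makes $\mathbb E[Y(a)\mid A=x]-\mathbb E[Y(a)]$ equal to the parity of $x$ times a polynomial of degree less than $w$. For part 1, Chebyshev's extremal inequality shows that upward noise removes such a term. For part 2, we build the term from polynomials that approximate point masses. The full proof is in Appendix F. ∎

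In particular, extending single ignorability from one cause to any 99% of the causes can still leave the effect almost entirely undetermined when $m$ is large.

We summarize with the worst-case width of the identified set. For a class of models, let $W$ be the supremum of $|\tau-\tau'|$ over observationally equivalent pairs in the class. Here $\tau$ and $\tau'$ are the two models' effects of moving the first cause between two admissible levels.

**Corollary 7** (The width of the identified set). *Let $1\le k\le m-1$. Take either the class of Theorem 4 with $1/\eta$ a prime power, or the class of Theorem 6, and define $w$ as in that theorem. Then*

$$c\min\Big\{1,\frac{\delta_m(w)}{\log m}\Big\}\le W\le C\min\{1,\delta_m(w)\}.$$

*Proof.* Equivalent models share $\mu^{\rm dcf}$. Also $\delta_m(w+1)\le C\delta_m(w)$ and $W\le2$. So Theorems 4 and 6(1) give the upper bound. Theorems 5 and 6(2) give the lower bound. ∎

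## 4 Discussion

Wang and Blei suggested that having many causes should let us weaken ignorability. With monotone outcomes this is true in an approximate sense, and we have measured its extent. The strong form can be relaxed by a fraction of the causes equal to the overlap. For fair binary causes, the weak form can be relaxed by only $m^{3/4+o(1)}$ causes. In the classes of Corollary 7, exact identification is lost as soon as $k<m$.

Several questions remain open.

Our bounds locate the second-order term between $m^{3/4}$ and $m^{3/4}\sqrt{\log m}$. One side comes from a linear programming argument and the other from a random code, and a logarithm separates these two methods in coding theory too. Which side is tight here?

Theorem 4 holds for every $\eta$, but Theorem 5 matches it only when $1/\eta$ is a prime power, using causes with $1/\eta$ levels. What is the threshold for binary causes with unequal probabilities?

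We treated the weak form only for fair binary causes. How does its second-order term change for other factor models?

# Appendix

We use the orthogonal decomposition $L^2(\pi)=\bigoplus_S\mathcal H_S$. Here $\mathcal H_S$ is the tensor product of the mean-zero functions in the coordinates of $S$ and the constants in the other coordinates. The functions of at most $\ell$ coordinates span $\bigoplus_{|S|\le\ell}\mathcal H_S$. Matching marginals therefore means

$$\rho-1\in\bigoplus_{|S|>k}\mathcal H_S.\tag{2}$$

The entries of an operator $K$ are defined by $(Kg)(x)=\sum_yK(x,y)g(y)$. We write $x^{j\to b}$ for $x$ with coordinate $j$ set to $b$.

## A Proof of Lemma 1

Put $v=w+1$, so that $1\le v\le m$. Put $M=\|B^r\rho\|^2$. Since $B$ is self-adjoint, $M=\langle\rho,B^{2r}\rho\rangle$. The operators $B_j=E_j-\eta I$ commute, and they have nonnegative entries because $\pi_j\ge\eta$.

We first bound $M$ from below. The operator $B_j^2=(1-2\eta)E_j+\eta^2I$ has diagonal entries at least $(1-2\eta)\eta+\eta^2\ge\eta/2$. Expand $B^{2r}$ into words in the $B_j$, and keep the words in which $r$ distinct indices each occur twice. Their number is

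$$\binom mr\frac{(2r)!}{2^r}\ge\Big(\frac mr\Big)^r\frac{(2r/e)^{2r}}{2^r}=\Big(\frac{2mr}{e^2}\Big)^r .$$

Each such word has diagonal entries at least $(\eta/2)^r$. Hence $B^{2r}(x,x)\ge(\eta mr/8)^r\ge(2v)^{2r}$, by the choice of $r$. Since $\rho\ge0$, dropping the off-diagonal entries gives

$$M\ge(2v)^{2r}\|\rho\|^2.\tag{3}$$

Now consider $Q=\langle\rho,(B+vI)^{2r+1}\rho\rangle$. Every term of its binomial expansion is nonnegative, so $Q\ge(2r+1)vM$.

On the other hand, $B$ acts on $\mathcal H_S$ as the scalar $(1-\eta)m-|S|$. This scalar is at most $v$ when $|S|>k$. An odd power is an increasing function, so (2) and (3) give

$$Q\le(2m)^{2r+1}+(2v)^{2r+1}\|\rho-1\|^2\le(2m)^{2r+1}+2vM .$$

Thus $(2r-1)vM\le(2m)^{2r+1}$. The lemma follows because $(2r-1)v\ge1$. ∎

## B Proof of Lemma 2

If $x\sim\pi$, then $x^+$ has the product law $\pi'$ in which $\pi_j'$ is the mixture of $\pi_j$ and the point mass at $\top_j$, with weights $1-\varepsilon$ and $\varepsilon$.

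*Part 1.* We have

$$\mathrm{KL}(\pi'_j\|\pi_j)\le\chi^2(\pi_j'\|\pi_j)=\varepsilon^2\big(1/\pi_j(\top_j)-1\big)\le\varepsilon^2/\eta .$$

Sum over $j$ and apply Pinsker's inequality to $\pi(Rf)-\pi(f)=\pi'(f)-\pi(f)$.

*Part 2.* The operator $R$ is the tensor product of the maps $R_j\phi=(1-\varepsilon)\phi+\varepsilon\phi(\top_j)$. Each $R_j$ fixes constants. If $\pi'_j(\phi)=0$, then $\pi_j(R_j\phi)=0$, and

$$\pi_j\big((R_j\phi)^2\big)=(1-\varepsilon)^2\operatorname{Var}_{\pi_j}(\phi)\le(1-\varepsilon)\,\pi_j'(\phi^2).$$

The inequality uses $(1-\varepsilon)\pi_j\le\pi_j'$.

Let $f=\sum_Sf_S$ be the orthogonal decomposition of $f$ under $\pi'$. Taking tensor products, we get $Rf_S\in\mathcal H_S$ and $\|Rf_S\|^2\le(1-\varepsilon)^{|S|}\pi'(f_S^2)$. Also $\sum_S\pi'(f_S^2)=\pi'(f^2)\le1$. So the projection of $Rf$ onto $\bigoplus_{|S|>\ell}\mathcal H_S$ has squared norm at most $e^{-\varepsilon\ell}$. The function $g$ lies in this space, and Cauchy–Schwarz finishes the proof. ∎

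## C Proof of Proposition 3

Take $r$ from Lemma 1 and set

$$\varepsilon=\frac{8\,(r\log(2/\eta^2)+\log m)}{m}.$$

The claim is trivial, for large $C$, if $m$ is bounded or if $w\ge cm^{3/4}$. We may therefore assume that $r\le\sqrt m$, $k\ge2$, $k-r\ge m/4$, and $\varepsilon<1$.

Let $\top_j$ be the largest level of coordinate $j$ in the order that makes $f$ nondecreasing. Let $p_j=\pi_j(\top_j)\in[\eta,1-\eta]$. Define

$$n(x)=\#\{j:x_j\ne\top_j\},\qquad \bar n=\pi(n)=\sum_j(1-p_j)\ge\eta m.$$

Define $V=\sum_jV_j$, where $V_j$ and its adjoint are

$$(V_jg)(x)=\frac{\mathbf 1\{x_j=\top_j\}}{p_j}\sum_{b\ne\top_j}\pi_j(b)\,g(x^{j\to b}),\qquad (V_j^*\phi)(x)=\mathbf 1\{x_j\ne\top_j\}\,\phi(x^{j\to\top_j}).$$

The $V_j$ commute, and $V_j^2=0$. Put

$$\sigma=\bar n^{-r}V^r\rho,\qquad\sigma_0=\bar n^{-r}V^r1 .$$

Both functions are nonnegative.

*Step 1: passing from $\rho$ to $\sigma$ loses little.* The value $((V^*)^rf)(x)$ is a sum over ordered $r$-tuples of distinct non-top coordinates of $x$. Each term is $f$ at the point with those coordinates raised, so each is at least $f(x)$. There are at least $(n(x)-r)_+^r$ terms. By Bernoulli's inequality,

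$$\Big(\frac{(n-r)_+}{\bar n}\Big)^r\ge1-\frac{r\,(|n-\bar n|+r)}{\bar n}.$$

Since $k\ge2$, the count $n$ has the same mean and variance under $\nu$ as under $\pi$. So $\nu(|n-\bar n|)\le\sqrt m/2$. Using $0\le f\le1$ and $r\le\sqrt m$, we obtain

$$\langle\sigma,f\rangle=\bar n^{-r}\,\nu\big((V^*)^rf\big)\ge\nu(f)-\frac{2r}{\eta\sqrt m}.\tag{4}$$

*Step 2: $\sigma_0$ barely exceeds one.* Let $u_j=V_j1=\mathbf 1\{x_j=\top_j\}(1-p_j)/p_j$. Under $\pi$ these variables are independent, lie in $[0,1/\eta]$, and have means that sum to $\bar n$. The function $V^r1$ is the sum of $u_{j_1}\cdots u_{j_r}$ over tuples of distinct indices. Hence

$$\sigma_0\le\Big(\frac{\sum_ju_j}{\bar n}\Big)^r\le e^\xi,\qquad\text{where }\ \xi=\frac r{\bar n}\Big(\sum_ju_j-\bar n\Big).$$

Hoeffding's lemma gives $\pi(e^{2\xi})\le\exp(r^2/(2\eta^4m))$, and Jensen's inequality gives $\pi(e^\xi)\ge1$. As $r\le\sqrt m$, it follows that $\pi((e^\xi-1)^2)\le\pi(e^{2\xi})-1\le Cr^2/m$. Therefore

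$$\pi\big((\sigma_0-1)_+\big)\le Cr/\sqrt m.\tag{5}$$

*Step 3: upward noise removes $\sigma-\sigma_0$.* The nonzero entries of $V_j$ are off the diagonal and equal $\pi_j(b)/p_j$. The corresponding entries of $E_j-\eta I$ equal $\pi_j(b)$. So $0\le V\le B/\eta$ entrywise, and pointwise

$$0\le V^r\rho\le\eta^{-r}B^r\rho,\qquad0\le V^r1\le(m/\eta)^r.$$

By Lemma 1 and $\bar n\ge\eta m$,

$$\|\sigma-\sigma_0\|\le2\sqrt{2m}\,(2/\eta^2)^r .$$

The operator $V_j^*$ maps a function of the coordinates in $S$ to a function of the coordinates in $S\cup\{j\}$. By (2), the function $\sigma-\sigma_0=\bar n^{-r}V^r(\rho-1)$ is therefore orthogonal to every function of at most $k-r$ coordinates. Lemma 2(2) and the choice of $\varepsilon$ give

$$|\langle\sigma-\sigma_0,Rf\rangle|\le e^{-\varepsilon m/8}\cdot2\sqrt{2m}\,(2/\eta^2)^r\le3/\sqrt m.\tag{6}$$

*Step 4: conclusion.* We have $f\le Rf\le1$ and $\sigma\ge0$. So

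$$\langle\sigma,f\rangle\le\langle\sigma,Rf\rangle\le\pi(Rf)+\pi\big((\sigma_0-1)_+\big)+|\langle\sigma-\sigma_0,Rf\rangle| .$$

Combine this with (4), (5), (6), and Lemma 2(1). The result is

$$\nu(f)-\pi(f)\le C\,\frac{r+\log m}{\sqrt m}\le C\,\delta_m(w).$$

For the opposite inequality, apply this bound to $1-f$, which is nondecreasing in the reversed orders. ∎

## D Proof of Theorem 4

If $|T|>k$, then $w+|T|\ge m/2$ and the claim is trivial. So assume $|T|\le k$. Fix a value of $Z$ and work conditionally on it. Write $\pi$ for the product law in (1).

Let $\nu_y$ be the law of $A$ given $Y(\cdot)=y$. By strong $k$-ignorability, for almost every $y$ this law matches $\pi$ on all sets of at most $k$ coordinates. In particular, it gives no mass to levels that have probability zero under $\pi$. We delete those levels.

Fix any $a'_T$ of positive probability. Under $\nu_y(\cdot\mid A_T=a_T')$, the vector $A_{-T}$ matches $\pi_{-T}$ on all sets of at most $k-|T|$ coordinates. Replace the coordinates in $T$, and any coordinate that has only one level left, with independent fair coins that the outcome ignores. This restores the setting of Section 3.1, with $m$ coordinates and with $k-|T|$ in place of $k$. Proposition 3, applied to the monotone function $y(a_T,\cdot)$, gives

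$$\Big|\mathbb E\big[y(a_T,A_{-T})\mid Y(\cdot)=y,\ A_T=a_T'\big]-\pi_{-T}\big(y(a_T,\cdot)\big)\Big|\le C\delta_m(w+|T|).$$

Since $|T|\le k$, the law of $Y(\cdot)$ given $A_T=a'_T$ does not depend on $a_T'$. Average over this law. We find that

$$\varphi(a_T',Z)=\mathbb E[Y(a_T,A_{-T})\mid A_T=a'_T,Z]$$

is within $C\delta_m(w+|T|)$ of a quantity that does not depend on $a_T'$. Finally,

$$\mu^{\rm dcf}(a_T)=\mathbb E\,\varphi(a_T,Z),\qquad\mu(a_T)=\mathbb E\,\varphi(A_T,Z).\tag{7}$$

The triangle inequality completes the proof. ∎

## E Proof of Theorem 5

Order the levels $0,\dots,q-1$ as integers. For linear algebra, identify them with $\mathbb F_q$ by any bijection. The weight of a vector over $\mathbb F_q$ is its number of nonzero entries.

*The band.* For $b\in\{0,\dots,q-1\}^{m-1}$, let $h(b)$ be the integer sum of its entries. For $t\ge1$, let $I_t$ be a set of $t$ consecutive integers that maximizes $\beta_t=P(h(A_{-1})\in I_t)$. We say that $b$ is *below*, *in*, or *above* the band according to the position of $h(b)$ relative to $I_t$.

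The standard deviation of $h(A_{-1})$ is at most $q\sqrt m/2$. By Chebyshev's inequality, some run of at most $3q\sqrt m$ consecutive integers has probability at least $3/4$. This run is covered by $\lceil3q\sqrt m/t\rceil$ runs of length $t$. That gives the first statement below, and Chebyshev's inequality gives the second:

$$\beta_t\ge c\min\{1,t/\sqrt m\},\qquad\beta_t\to1\ \text{ if }\ t/\sqrt m\to\infty.\tag{8}$$

*The code.* Set $t=\max\{1,\lfloor w^2/(m\log(qm))\rfloor\}$. We claim that there is a matrix $H\in\mathbb F_q^{d\times m}$, for some $d$, such that

- (a) $Hx\ne0$ for every nonzero $x$ of weight at most $t$;
- (b) $z^\top H$ has weight greater than $k$ for every nonzero $z\in\mathbb F_q^d$.

If $t=1$, take a single row of ones. This works because $k\le m-1$.

If $t\ge2$, then $m\ge w^2/m\ge2\log 4$, so $m\ge3$ and $9q\le(qm)^t$. Choose $d$ with $3(qm)^t\le q^d<3q(qm)^t$, and draw $H$ uniformly. At most $(qm)^t$ vectors have weight at most $t$, so (a) fails with probability at most $1/3$. For $z\neq0$, the weight of $z^\top H$ is binomial with mean $(1-\eta)m=k+w$. By Hoeffding's inequality, (b) fails with probability at most

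$$q^de^{-2w^2/m}\le3q(qm)^t(qm)^{-2t}\le1/3 .$$

So a suitable $H$ exists.

*The first model.* Let $U=HA$. For $|S|\le k$, property (b) shows that the linear map $a\mapsto(Ha,a_S)$ has linearly independent rows. The map is therefore onto, $(U,A_S)$ is uniform, and $U$ is independent of $A_S$.

For each $u$, define $y_u(b)=1$ if either of the following holds:

- $b$ is above the band;
- there is an $x$ with $Hx=u$, $x_1=q-1$, $x_{-1}$ in the band, and $x_{-1}\le b$ coordinatewise.

Otherwise let $y_u(b)=0$. Both conditions are preserved when $b$ increases, so $y_u$ is nondecreasing. Set $Y(a)=y_U(a_{-1})$. This model is commonly monotone and strongly $k$-ignorable, and $Y(a)$ does not depend on $a_1$.

We compute the observed outcome when $A=a$. It is one if $a_{-1}$ is above the band, and zero if $a_{-1}$ is below it. Suppose $a_{-1}$ is in the band. Any witness $x$ for the second condition has $x_{-1}\le a_{-1}$ and $h(a_{-1})-h(x_{-1})\le t-1$. So $x$ and $a$ differ in at most $t$ coordinates, counting the first. As $Hx=Ha$, property (a) forces $x=a$. Conversely, $a$ is itself a witness when $a_1=q-1$. Hence $Y=y^\circ(A)$, where

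$$y^\circ(a)=\mathbf 1\{a_{-1}\text{ above the band}\}+\mathbf 1\{a_{-1}\text{ in the band}\}\,\mathbf 1\{a_1=q-1\}.$$

*The second model.* Set $Y(a)=y^\circ(a)$ for every individual. This function is nondecreasing and not random, so the model is commonly monotone and strongly $m$-ignorable. It has the same observed law as the first model, and its effect is $\tau=\beta_t$.

Finally, $t/\sqrt m\ge c\,\delta_m(w)/\log m$. Both claims about $\tau$ now follow from (8). ∎

## F Proof of Theorem 6

On $\{0,1\}^m$, let $|x|$ be the number of ones. Multiplication by $(-1)^{|x|}$ sends the Fourier character of $S$ to the character of its complement. Therefore

$$g\text{ is orthogonal to all functions of at most }k\text{ coordinates}\iff(-1)^{|x|}g(x)\text{ has degree}<w,\tag{9}$$

where degree refers to the multilinear polynomial that represents the function.

### Part 1

Relabel the levels so that $Y(\cdot)$ is nondecreasing. Set

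$$\varepsilon=\frac{128w^2}{m^2}+\frac{2\log m}m .$$

We may assume $\varepsilon\le1/2$ and $m'=m-|T|\ge m/2$, since otherwise the claim is trivial.

Work conditionally on $Z$, and fix $a_T$ and $a_T'$. For $b,x\in\{0,1\}^{m'}$, put

$$F(b,x)=\mathbb E[Y(a_T,b)\mid A=(a_T',x)],\qquad\bar y(b)=\mathbb E[Y(a_T,b)].$$

Apply weak $k$-ignorability and (9) on the full cube, and then fix the coordinates in $T$. This gives

$$F(b,x)=\bar y(b)+(-1)^{|x|}g_b(x),$$

where $g_b$ is multilinear of degree less than $w$ and $|g_b|\le1$ on the cube.

Let $X$ be uniform on $\{0,1\}^{m'}$, and let $X^+$ be its image under upward noise with rate $\varepsilon$. With $\varphi$ as in Appendix D, monotonicity and Lemma 2(1) give

$$\varphi(a_T',Z)=\mathbb EF(X,X)\le\mathbb EF(X^+,X)\le\mathbb E\bar y(X)+\varepsilon\sqrt m+\mathbb E\big[(-1)^{|X|}g_{X^+}(X)\big].\tag{10}$$

We bound the last term. Given $X^+=b$, the coordinates of $X$ are independent. They are zero where $b_j=0$. Where $b_j=1$, they are zero with probability $u=\varepsilon/(1+\varepsilon)$.

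Let $G_b(z)=g_b((1-z)b)$. This is a polynomial in $z$ of degree at most $w$. It is bounded by one in absolute value on $[0,1]$, because there it is an average of values of $g_b$ on the cube. By multilinearity,

$$\mathbb E\big[(-1)^{|X|}g_b(X)\mid X^+=b\big]=(-1)^{|b|}(1-2u)^{|b|}\,G_b\Big(-\frac u{1-2u}\Big).$$

To see this, take out the factor $(-1)^{|b|}$. Each coordinate with $b_j=1$ then has weight $1-u$ at one and weight $-u$ at zero, and we normalize these weights by their sum $1-2u$.

We have $u/(1-2u)=\varepsilon/(1-\varepsilon)\le2\varepsilon$. For $z\ge0$, the extremal property of Chebyshev polynomials gives

$$|G_b(-z)|\le\cosh\big(w\operatorname{arccosh}(1+2z)\big)\le e^{2w\sqrt z}.$$

Also $|X^+|$ is binomial with parameters $m'$ and $(1+\varepsilon)/2$, so $\mathbb E(1-2u)^{|X^+|}=(1-\varepsilon)^{m'}$. The last term of (10) is thus at most

$$\exp\big(-\varepsilon m/2+2w\sqrt{2\varepsilon}\big)\le e^{-\varepsilon m/4}\le m^{-1/2}.$$

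The first inequality uses $\varepsilon\ge128w^2/m^2$, and the second uses $\varepsilon\ge2(\log m)/m$.

Hence $\varphi(a_T',Z)\le\mathbb E\bar y(X)+C\delta_m(w)$. Flipping every cause and replacing $Y$ with $1-Y$ gives the matching lower bound. The quantity $\mathbb E\bar y(X)$ does not depend on $a_T'$, so (7) completes the proof of part 1.

### Part 2

We use the following consequence of the small-error approximation of the OR function (Buhrman et al., 1999).

> There is an absolute constant $C_0\ge1$ with the following property. For every $m$ and every $0<\gamma\le1/3$, some real polynomial $P$ of degree at most $C_0\sqrt{m\log(1/\gamma)}$ satisfies $P(0)=1$ and $|P(x)|\le\gamma$ for all other $x\in\{0,1\}^m$.

Let $t=\lfloor w^2/(6C_0^2m\log m)\rfloor$, and note that $t\le m$. If $t=0$, then $\delta_m(w)/\log m\le C/\sqrt m$. In that case the models of Theorem 5 with $q=2$ already give $\tau\ge c/\sqrt m$, which suffices. So assume $t\ge1$, and put

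$$\kappa=\frac1{m(t+1)},\qquad\theta=1-\frac1m,\qquad\gamma=\frac{\kappa}{2m^t}.$$

Then $1/\gamma\le m^{5t}$, so $P$ has degree at most $C_0\sqrt{5tm\log m}<w$. For $z\in\{0,1\}^m$, define

$$P_z(x)=(-1)^{|x\oplus z|}P(x\oplus z).$$

We have $P_z(z)=1$, and $|P_z(x)|\le\gamma$ for $x\ne z$. By (9), $P_z$ is orthogonal to every function of at most $k$ coordinates.

Take the band $I_t=\{h_0+1,\dots,h_0+t\}$ from Appendix E, with $q=2$. For $b$ in the band, let

$$N(b)=\{z:\ z_1=1,\ z_{-1}\le b,\ z_{-1}\text{ in the band}\}.$$

An element of $N(b)$ is determined by lowering at most $t-1$ coordinates of $b$, so $|N(b)|\le m^t$. Define $F(b,x)=0$ for $b$ below the band and $F(b,x)=1$ for $b$ above it. For $b$ in the band, define

$$F(b,x)=\kappa\,(h(b)-h_0)+\theta\sum_{z\in N(b)}P_z(x).$$

For such $b$,

$$F(b,x)=\kappa\,(h(b)-h_0)+\theta\,\mathbf 1\{x\in N(b)\}+e(b,x),\qquad|e(b,x)|\le\kappa/2.\tag{11}$$

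Equation (11) shows that $0\le F\le1$. It also shows that $F$ is nondecreasing in $b$. Indeed, when $b$ strictly increases within the band, the first term grows by at least $\kappa$, the set $N(b)$ grows, and $e$ changes by at most $\kappa$.

*The first model.* Let $\zeta$ be uniform on $(0,1)$ and independent of $A$. Set

$$Y(a)=\mathbf 1\{\zeta\le F(a_{-1},A)\}.$$

This model is commonly monotone, and $Y(a)$ does not depend on $a_1$. For $|S|\le k$, the probability $P(Y(a)=1\mid A_S)=\mathbb E[F(a_{-1},A)\mid A_S]$ is constant, by the orthogonality of the $P_z$. Since $Y(a)$ is binary, the model is weakly $k$-ignorable. Its observed regression is

$$\lambda(x)=P(Y=1\mid A=x)=F(x_{-1},x).$$

*The second model.* Set $Y(a)=\mathbf 1\{\zeta\le\lambda(a)\}$. This model is strongly $m$-ignorable and has the same observed law.

The function $\lambda$ is zero when $x_{-1}$ is below the band and one when it is above. In the band, $x\in N(x_{-1})$ exactly when $x_1=1$. So (11) gives

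$$\big|\lambda(x)-\kappa\,(h(x_{-1})-h_0)-\theta x_1\big|\le\kappa/2 .$$

It follows as before that $\lambda$ is nondecreasing in $x_{-1}$. In the band, raising $x_1$ raises $\lambda$ by at least $\theta-\kappa\ge1-3/(2m)\ge1/4$. The model is therefore commonly monotone, and

$$\tau\ge\Big(1-\frac3{2m}\Big)\beta_t .$$

Since $t\ge1$, we have $t/\sqrt m\ge c\,\delta_m(w)/\log m$. Both claims about $\tau$ follow from (8). ∎
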